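\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\Real}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\D}{\mathscr{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\s}{\mathbb{S}}
\newcommand{\B}{\mathbb{B}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newcommand{\trel}{\tau_{\mathrm{rel}}}

\begin{document}

\title[The onset of the strong noise regime]{On the onset of the strong noise regime in filtering of Markov chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An ergodic continuous time Markov chain on $d$ states is observed through a real function, bounded by one, in white Gaussian noise of intensity $\sigma$. By what factor can the MAP filter increase the probability of guessing its state? We find the largest possible logarithm of this factor, up to absolute constants, for all $d$ and $\sigma$ and a given mixing or relaxation time. Reversibility changes the exponents. For unit relaxation time and $\sigma\ge1$ the order is $\sigma^{-1}\log d$ among all chains and $\sigma^{-1}(\log d)^{3/4}+\sigma^{-4/3}\log d$ among reversible ones. We also determine the range of $\sigma$ in which Chigansky's Gaussian approximation of the MAP performance holds uniformly over these classes.
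\end{abstract}
\maketitle

\section{Introduction}

Let $X=(X_t)_{t\in\Real}$ be a stationary ergodic Markov chain on $\s=\{1,\dots,d\}$, $d\ge2$, with transition intensities matrix $\Lambda=(\lambda_{ij})$ and invariant distribution $\mu$. The chain is seen only through
\begin{equation}\label{Y}
dY_t=h(X_t)\,dt+\sigma\,dB_t ,
\end{equation}
where $B$ is a scalar Brownian motion independent of $X$ and $\sigma>0$. The function $h:\s\to\Real$ is normalized throughout by $\max_j|h_j|\le1$. Functions and measures on $\s$ are treated as column vectors, $\eta(g)=\sum_j\eta_jg_j$, and $*$ denotes transposition.

Let $\F^Y_t$ be generated by the increments of $Y$ on $(-\infty,t]$. The probabilities $\pi_t(j)=\P(X_t=j|\F^Y_t)$ form the stationary solution of Wonham's equation \cite{W}
\begin{equation}\label{W}
d\pi_t=\Lambda^*\pi_t\,dt+\sigma^{-1}\big(\diag(\pi_t)-\pi_t\pi_t^*\big)h\,d\bar B_t ,
\end{equation}
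driven by the innovation Brownian motion $d\bar B_t=\sigma^{-1}(dY_t-\pi_t(h)dt)$. The maximum a posteriori probability (MAP) filter and the best guess made without observations err with the probabilities
$$
\mathcal P^\sigma=1-\E\max_j\pi_0(j)\qquad\text{and}\qquad \mathcal P^\infty=1-\mu_\star,\quad \mu_\star:=\max_j\mu_j .
$$
For a function $a$ on $\s$, the corresponding mean square errors are $\mathcal E^\sigma=\E(a(X_0)-\pi_0(a))^2$ and $\mathcal E^\infty=\Var_\mu(a)$.

For a fixed model these quantities are understood at both ends of the scale of $\sigma$. The limit $\sigma\to0$ was treated by Khasminskii and Zeitouni \cite{KZ} and by Golubev \cite{Gol}. For $\sigma\to\infty$, Chigansky \cite{Ch} proved that $\sigma(\pi_0-\mu)$ converges in law to a centered Gaussian vector $Z$, whose covariance $P$ solves
\begin{equation}\label{lyap}
\Lambda^*P+P\Lambda+\big(\diag(\mu)-\mu\mu^*\big)hh^*\big(\diag(\mu)-\mu\mu^*\big)=0 .
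\end{equation}
He deduced that
\begin{equation}\label{chig}
\sigma^2(\mathcal E^\infty-\mathcal E^\sigma)\to a^*Pa,\qquad
\sigma(\mathcal P^\infty-\mathcal P^\sigma)\to\E\max_{j:\,\mu_j=\mu_\star}Z_j .
\end{equation}
Guo, Shamai and Verd\'u \cite{GSV} compared the filtering and smoothing errors in the same limit.

The limits \eqref{chig} leave open {\em how large $\sigma$ has to be for the noise to count as strong}. For the mean square error the answer is simple: $\sigma^2$ should exceed the mixing time $\tmix$ or the relaxation time $\trel$ of the chain, whatever the number of states (Remark \ref{mse}). For the MAP filter this is not enough. Since both error probabilities may be close to one when $d$ is large, we compare the probabilities of a correct guess and study the {\em gain}
$$
\G^\sigma=\log\frac{1-\mathcal P^\sigma}{1-\mathcal P^\infty}.
$$
In information theory this is the min-entropy leakage from $X_0$ to the observations \cite{Sm}. For uniform $\mu$ it is also the maximal leakage of \cite{IWK}.

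We find the order of the largest possible gain at every noise level. In particular, for uniform $\mu$, the gain is small for all chains exactly when $\sigma^2\gg\tmix\log d$. This is what a union bound for the maximum in \eqref{chig} suggests. For reversible chains, however, the threshold is only
$$
\sigma^2\gg\tmix\sqrt{\log d}.
$$
In terms of the relaxation time the two thresholds are $\trel(\log d)^2$ and $\trel(\log d)^{3/2}$. Below the threshold new powers of $\sigma$ can appear. For the random walk on any large cubic expander of logarithmic girth, the best $h$ lets the filter guess the position with probability $d^{-1+\Theta(\sigma^{-4/3})}$ when $1\le\sigma\le(\log d)^{3/4}$.

Informally, a long and faint record helps to identify the present state only if the chain approaches that state on a predictable schedule, and a reversible chain is a poor clock. The precise form of the last statement is the theorem of Liskevich and Perelmuter \cite{LP} on the angle of analyticity of symmetric Markov semigroups in $L^p$. Our main step, Lemma \ref{chaos}, carries it over to every term of the multiple integral expansion of the filter (for this expansion see \cite{Oc}).

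Three other devices are borrowed. Bounding the probability of a correct guess by an $L^p$ norm goes back to Arimoto \cite{Ar}. Dyadic expansion of the integrand is a known way to estimate single Wiener integrals in Banach spaces, see \cite{KNVW}. Trees with well connected leaves were used to control the timing of a walk in \cite{LS}. To our knowledge, the dependence of the MAP performance in strong noise on $d$ and on reversibility has not been studied before.

Section \ref{sec2} contains the statements. The upper bounds are proved in Section \ref{sec3} and the lower bounds in Section \ref{sec4}.

\section{Main results}\label{sec2}

Below $c$ and $C$ denote positive absolute constants, which may change from line to line. The norm in $L^p(\mu)$ and the induced operator norm are both written $\|\cdot\|_p$.

The filter looks into the past, so it is governed by the reversed chain $\tilde X_t=X_{-t}$. This chain has the generator $\tilde\Lambda=\diag(\mu)^{-1}\Lambda^*\diag(\mu)$ and the semigroup $Q_t=e^{t\tilde\Lambda}$, and $X$ is reversible if $\tilde\Lambda=\Lambda$. Put
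$$
\tmix=\min\Big\{t:\ \max_i\sum_j|Q_t(i,j)-\mu_j|\le\frac12\Big\},\qquad
\trel=\sup_{g\ne\mathrm{const}}\frac{\Var_\mu(g)}{\D(g)},
$$
where $\D(g)=\frac12\sum_{i,j}\mu_i\lambda_{ij}(g_i-g_j)^2$. Thus $\tmix$ is the total variation mixing time of $\tilde X$ and $1/\trel$ is the spectral gap of $(\Lambda+\tilde\Lambda)/2$.

We treat four cases at once. Each consists of a class of {\em admissible} chains and a choice of the time scale $\tau$, and has its own exponent $\alpha$:
$$
\begin{array}{l|cc}
 &\ \tau=\tmix\ &\ \tau=\trel\ \\ \hline
\text{reversible ergodic chains} & \alpha=1/4 & \alpha=3/4\\
\text{all ergodic chains} & \alpha=1/2 & \alpha=1
\end{array}
$$
The theorems below hold in each of the four cases, with
$$
\eps=\frac{\sqrt\tau}{\sigma},\qquad N=\max\Big\{2,\ \log\frac1{\mu_\star}\Big\}.
$$
Note that $N\le\max\{2,\log d\}$, with equality for uniform $\mu$.

\subsection{The largest gain}
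Define
$$
\Psi_\alpha(\eps,N)=\min\big\{N,\ \eps N^\alpha+\eps^{1/\alpha}N\big\}.
$$

\begin{thm}\label{thm1}
For every admissible chain, every $h$ with $|h|\le1$ and every $\sigma>0$,
\begin{equation}\label{up}
\G^\sigma\le C\,\Psi_\alpha(\eps,N).
\end{equation}
Conversely, for every $d\ge2$ and $\eps>0$ there are an admissible chain on $d$ states with uniform $\mu$ and a function $h$ with $|h|\le1$ such that, for $\sigma=\sqrt\tau/\eps$,
\begin{equation}\label{low}
\G^\sigma\ge c\,\Psi_\alpha(\eps,N).
\end{equation}
\end{thm}

With $x=\eps N^\alpha$ we have $\Psi_\alpha=\min\{N,x+x^{1/\alpha}\}$. Hence the ratio $(1-\mathcal P^\sigma)/(1-\mathcal P^\infty)$ tends to one uniformly over the class if and only if $\sigma^2/(\tau N^{2\alpha})\to\infty$.

The extremal behavior also occurs for familiar chains.

\begin{example}\label{ex}
Fix $\gamma>0$ and let $X$ jump at unit rate along each edge of a $3$-regular graph on $d$ vertices, with girth at least $\gamma\log d$ and $\trel\le1/\gamma$. The cubic Ramanujan graphs of \cite{Mo} are of this kind. Then for all large $d$
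$$
\sup_{|h|\le1}\G^\sigma\asymp
\begin{cases}
\log d, & \sigma\le1,\\
\sigma^{-4/3}\log d, & 1\le\sigma\le(\log d)^{3/4},\\
\sigma^{-1}(\log d)^{3/4}, & \sigma\ge(\log d)^{3/4},
\end{cases}
$$
with constants depending only on $\gamma$. The proof is given in Section \ref{secex}. Only the last of these regimes has the rate $\sigma^{-1}$ of \eqref{chig}.
\end{example}

\begin{rem}\label{mse}
The mean square error has no such dependence on $d$. By \eqref{W} and the It\^o isometry,
$$
\mathcal E^\infty-\mathcal E^\sigma=\frac1{\sigma^2}\int_0^\infty\E\big(\mathrm{Cov}_{\pi_0}(e^{t\Lambda}a,h)\big)^2dt
\le\frac1{\sigma^2}\int_0^\infty\Var_\mu(e^{t\Lambda}a)\,dt\le4\eps^2\mathcal E^\infty .
$$
The last step follows from \eqref{contr} below with $p=2$, by taking adjoints.
\end{rem}

\subsection{The Gaussian approximation}
Introduce the conditional density and its linearization
$$
f_t(j)=\frac{\pi_t(j)}{\mu_j},\qquad \zeta_t=\int_{-\infty}^tQ_{t-s}\big(h-\mu(h)\big)\,d\bar B_s .
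$$
Since $\diag(\mu)Q_t=e^{t\Lambda^*}\diag(\mu)$, the vector $Z=\diag(\mu)\zeta_0$ is a realization of the Gaussian limit in \eqref{lyap} and \eqref{chig}. The upper bound \eqref{up} rests on the following estimates, which do not involve $d$.

\begin{thm}\label{thm2}
There is an absolute constant $c_0\in(0,1)$ with the following property. If the chain is admissible, $|h|\le1$, $2\le p<\infty$ and $\eps p^\alpha\le c_0$, then
\begin{equation}\label{conc}
\E\|f_0-1\|_p\le C\eps p^\alpha,\qquad \E\big\|f_0-1-\sigma^{-1}\zeta_0\big\|_p\le C(\eps p^\alpha)^2 .
\end{equation}
In particular, if $x=\eps N^\alpha\le c_0$, then
\begin{equation}\label{approx}
\Big|1-\mathcal P^\sigma-\E\max_j\big(\mu_j+\sigma^{-1}Z_j\big)\Big|\le C\mu_\star x^2 .
\end{equation}
\end{thm}

The next theorem gives the largest possible order of the second limit in \eqref{chig}.

\begin{thm}\label{thm3}
For every admissible chain and $|h|\le1$,
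$$
\E\max_j|Z_j|\le C\mu_\star\sqrt\tau\,N^\alpha .
$$
For every $d\ge2$ there are an admissible chain on $d$ states with uniform $\mu$ and a function $h$ with $|h|\le1$ such that $\E\max_jZ_j\ge c\mu_\star\sqrt\tau\,N^\alpha$.
\end{thm}

\begin{rem}
The approximation \eqref{approx} does not extend to large $x$. By Theorem \ref{thm3} the Gaussian expression in it never exceeds $\mu_\star(1+Cx)$. By \eqref{low}, the true value $1-\mathcal P^\sigma$ can be as large as $\mu_\star\exp(cx^{1/\alpha})$ whenever $\eps\le1$.
\end{rem}

\begin{rem}
Continuous time matters here. The exponent $3/4$ fails for general reversible chains in discrete time, see Remark \ref{discrete}.
\end{rem}

\section{Proofs of the upper bounds}\label{sec3}

Replacing $(h,\sigma)$ by $\big((h-\mu(h))/2,\sigma/2\big)$ changes neither $\pi$ nor $\zeta/\sigma$, and doubles $\eps$. In this section we may therefore assume $\mu(h)=0$ as well as $|h|\le1$. Fix $p\ge2$ and put
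$$
T=\begin{cases}3\tmix,&\tau=\tmix,\\ p\,\trel,&\tau=\trel,\end{cases}
\qquad
b=\begin{cases}\sqrt p&\text{in the reversible cases},\\ p&\text{otherwise}.\end{cases}
$$
In all four cases
\begin{equation}\label{delta}
\delta:=\sqrt{bT}/\sigma\le\sqrt3\,\eps p^\alpha .
\end{equation}
Each $Q_t$ is a contraction of $L^p(\mu)$. With $\Pi g:=\mu(g)$, we also have
\begin{equation}\label{contr}
\|Q_T-\Pi\|_p\le1/2
\end{equation}
by the Riesz--Thorin theorem. Indeed, for $T=3\tmix$ this operator has norm at most $1/8$ in $L^\infty$ and at most $2$ in $L^1$, which gives the bound $2^{4/p-3}$. For $T=p\trel$ it has norm at most $e^{-p}$ in $L^2$ and at most $2$ in $L^\infty$, which gives the bound $2e^{-2}$.

\subsection{An estimate for iterated integrals}
Let $\E^\circ$ denote the expectation under which $W$ is a standard Brownian motion on $[0,T]$. For a random vector $\xi$ write $[\xi]=(\E^\circ\|\xi\|_p^2)^{1/2}$. With $H=\diag(h)$, define the random matrices
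$$
I_k=\int_{0<t_1<\dots<t_k<T}Q_{s_k}HQ_{s_{k-1}}H\cdots HQ_{s_0}\,dW_{t_1}\cdots dW_{t_k},\qquad k\ge1 .
$$
Here $s_i=t_{i+1}-t_i$, with $t_0=0$ and $t_{k+1}=T$, so that $s_0+\dots+s_k=T$.

\begin{lem}\label{chaos}
For every $k\ge1$ and every deterministic $g\in\Real^d$,
$$
[I_kg]\le(CbT)^{k/2}\|g\|_p .
$$
\end{lem}

\begin{proof}
{\em Arbitrary chains.} The kernel of the iterated integral $(I_kg)(j)$ is bounded in absolute value by $(Q_T|g|)(j)$. On the $k$-th Wiener chaos the $L^p$ norm is at most $(p-1)^{k/2}$ times the $L^2$ norm \cite[Theorem 5.10]{Ja}. Hence
$$
\E^\circ|(I_kg)(j)|^p\le(pT)^{kp/2}\big(Q_T|g|\big)(j)^p .
$$
Summation against $\mu_j$ gives the claim with $b=p$.

\smallskip
{\em Reversible chains.} By \cite[Corollary 3.2]{LP} (see also \cite[Proposition 3]{CD}), a symmetric Markov semigroup is holomorphic and contractive on complex $L^p(\mu)$ in the sector $|\arg z|<\phi_p$, where $\phi_p=\arccos|1-2/p|$. We have $\sin\phi_p=2\sqrt{p-1}/p>p^{-1/2}$. Cauchy's estimate on the disc of radius $s/\sqrt p$ around $s$ therefore gives
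\begin{equation}\label{clock}
\Big\|\frac{d}{ds}Q_s\Big\|_p\le\frac{\sqrt p}{s},\qquad s>0 .
\end{equation}

We expand $s\mapsto Q_s$ into step functions. Let $n=\lceil\sqrt p\,\rceil$. For integers $u\ge1$ and $v\ge0$, split $J_u=(2^{-u}T,2^{1-u}T]$ into $n2^v$ equal half-open {\em pieces}. For $s\in J_u$ let $Q^{u,v}(s)$ be the value of $Q$ at the left end of the piece containing $s$, and let $Q^{u,v}(s)=0$ for $s\notin J_u$. Set
$$
A^{u,0}=Q^{u,0},\qquad A^{u,v}=Q^{u,v}-Q^{u,v-1},\quad v\ge1 .
$$
Then $A^{u,v}$ is constant on each of the $n2^v$ pieces, and by \eqref{clock}
$$
\|A^{u,v}(s)\|_p\le2^{-v},\qquad Q_s=\sum_{u\ge1}\sum_{v\ge0}A^{u,v}(s),\qquad 0<s\le T .
$$
Substitute this series for each of the $k+1$ factors $Q_{s_i}$. The resulting series of kernels converges pointwise and boundedly, so it can be integrated term by term.

Fix one term, with indices $(u_i,v_i)$, $i=0,\dots,k$, and write $|u|=\sum_iu_i$ and $|v|=\sum_iv_i$. Its kernel has operator norm at most $2^{-|v|}$ and vanishes outside the subset
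$$
S=\{s_i\in J_{u_i}\ \text{for all } i\}
$$
of the simplex. Prescribing the piece which contains each $s_i$ divides $S$ into cells, on each of which the kernel is a constant matrix. The iterated integral of the indicator of a cell is a scalar random variable, whose second moment is the volume of the cell. By the triangle and Cauchy--Schwarz inequalities, the term contributes to $[I_kg]$ at most
\begin{equation}\label{term}
2^{-|v|}\sqrt{\mathcal N\,\mathrm{vol}(S)}\;\|g\|_p ,
\end{equation}
where $\mathcal N$ is the number of nonempty cells.

To bound $\mathcal N$, take an index $i$ whose pieces are the longest, of length $\eta$ say. Once the other $k$ pieces are chosen, $s_i=T-\sum_{j\ne i}s_j$ is confined to an interval of length at most $k\eta$. This interval meets at most $k+2$ pieces, so
$$
\mathcal N\le(k+2)\prod_{j\ne i}n2^{v_j}\le(k+2)\,n^k2^{|v|}.
$$
To bound the volume, assume that $S$ is nonempty and take now an index $i$ for which $u_i$ is the smallest. Since the gaps sum to $T$, we have $2^{1-u_i}\ge1/(k+1)$. The other $k$ gaps are coordinates on the simplex with unit Jacobian, so
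$$
\mathrm{vol}(S)\le\prod_{j\ne i}2^{-u_j}T\le2(k+1)\,T^k2^{-|u|}.
$$
Thus \eqref{term} is at most $2(k+1)(nT)^{k/2}2^{-(|u|+|v|)/2}\|g\|_p$. Since $\sum_{u\ge1,v\ge0}2^{-(u+v)/2}<9$, summation over all the terms gives
$$
[I_kg]\le2(k+1)\,9^{k+1}(nT)^{k/2}\|g\|_p\le(C\sqrt p\,T)^{k/2}\|g\|_p .
$$
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}
Condition on $\F^Y_0$ and write $f=f_0$, $r=\|f-1\|_p$ and $W_t=(Y_t-Y_0)/\sigma$. Let $L$ solve the Zakai equation for densities with respect to $\mu$,
$$
dL_t=\tilde\Lambda L_t\,dt+\sigma^{-1}HL_t\,dW_t,\qquad L_0=f,
$$
and put $M=\mu(L_T)$. By the Kallianpur--Striebel formula (see e.g.\ \cite{BC}), $f_T=L_T/M$, and $M$ is the density of the conditional law of $(W_t)_{0\le t\le T}$ with respect to the Wiener measure. Thus, for any vector valued functional $\xi$ of $f$ and $W$,
\begin{equation}\label{change}
\E\big(\|f_T-\xi\|_p\,\big|\,\F^Y_0\big)=\E^\circ\|L_T-M\xi\|_p .
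\end{equation}
This identity removes the denominator of the filter.

Iteration of the Zakai equation gives $L_T=Q_Tf+\sum_{k\ge1}\sigma^{-k}I_kf=Q_Tf+U+V$, where
$$
U=\sigma^{-1}I_11=\sigma^{-1}\int_0^TQ_{T-t}h\,dW_t,\qquad
V=\sigma^{-1}I_1(f-1)+\sum_{k\ge2}\sigma^{-k}I_kf .
$$
If $c_0$ is small enough, Lemma \ref{chaos} and \eqref{delta} yield
\begin{equation}\label{UV}
[U]\le C\delta,\qquad [V]\le C\delta r+C\delta^2(1+r)\le C\delta(r+\delta).
\end{equation}
Since $\mu(h)=0$, we have $\mu(U)=0$ and $M=1+\mu(V)$. Taking $\xi=1$ in \eqref{change} and using \eqref{contr}, we get
$$
\E\big(\|f_T-1\|_p\,\big|\,\F^Y_0\big)=\E^\circ\big\|Q_T(f-1)+U+V-\mu(V)\big\|_p\le\Big(\frac12+C\delta\Big)r+C\delta .
$$
By stationarity the left hand side has the expectation $\E r$, which is finite because $\s$ is finite. For small $c_0$ it follows that $\E r\le C\delta$. This is the first inequality in \eqref{conc}.

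For the second one, take $\xi=Q_Tf+U$. Then
$$
L_T-M\xi=V-\mu(V)-(M-1)\big(Q_T(f-1)+U\big).
$$
We have $d\mu(L_t)=\sigma^{-1}\mu(hL_t)\,dW_t$ and $|\mu(hL_t)|\le\mu(L_t)$, so Gronwall's inequality gives $\E^\circ(M-1)^2\le e^{T/\sigma^2}-1\le C\delta^2$. By \eqref{change}, \eqref{UV} and the Cauchy--Schwarz inequality,
\begin{equation}\label{step}
\E\|f_T-Q_Tf_0-U\|_p\le C\delta(\E r+\delta)\le C\delta^2 .
\end{equation}
Next, $dW_t=d\bar B_t+\sigma^{-1}\pi_t(h)\,dt$, and therefore
$$
\big\|U-\sigma^{-1}(\zeta_T-Q_T\zeta_0)\big\|_p\le T/\sigma^2\le\delta^2 .
$$
The process $\Delta_t=f_t-1-\sigma^{-1}\zeta_t$ is stationary and integrable, and $\mu(\Delta_t)=0$. The last two displays and \eqref{contr} imply
$$
\E\|\Delta_0\|_p=\E\|\Delta_T\|_p\le\E\|Q_T\Delta_0\|_p+C\delta^2\le\frac12\E\|\Delta_0\|_p+C\delta^2 ,
$$
which completes the proof of \eqref{conc}.

Finally, for any $g\in\Real^d$,
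\begin{equation}\label{max}
\max_j\mu_j|g_j|\le\mu_\star^{1-1/p}\|g\|_p\le\mu_\star e^{N/p}\|g\|_p .
\end{equation}
Since $\pi_0(j)-\mu_j-\sigma^{-1}Z_j=\mu_j\Delta_0(j)$, the choice $g=\Delta_0$ and $p=N$ gives \eqref{approx}. \qed

\subsection{Proof of the upper bounds in Theorems \ref{thm1} and \ref{thm3}}
By \eqref{conc} and \eqref{max} with $g=f_0-1$,
\begin{equation}\label{gain}
\exp(\G^\sigma)\le1+Ce^{N/p}\eps p^\alpha\qquad\text{for }\ 2\le p\le p_*:=(c_0/\eps)^{1/\alpha}.
\end{equation}
Also $\G^\sigma\le\log(1/\mu_\star)\le N$ always. If $p_*\ge N$, take $p=N$ in \eqref{gain} to get $\G^\sigma\le C\eps N^\alpha$. If $2\le p_*<N$, take $p=p_*$ to get $\G^\sigma\le N/p_*+C\le CN/p_*$. If $p_*<2$, then $\G^\sigma\le N\le2N/p_*$. Since $N/p_*\le C\eps^{1/\alpha}N$, this proves \eqref{up}.

The law of $\zeta_0$ does not depend on $\sigma$. The two inequalities \eqref{conc}, applied with a large $\sigma$, give $\E\|\zeta_0\|_p\le C\sqrt\tau\,p^\alpha$. The first claim of Theorem \ref{thm3} now follows from \eqref{max} with $p=N$. \qed

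\section{Proofs of the lower bounds}\label{sec4}

In this section $\mu$ is uniform, so $\tilde\Lambda=\Lambda^*$, and we specify a model by describing the reversed chain. The letter $T$ now denotes the length of the observation window.

\subsection{A suboptimal estimate}
Let $m\ge1$ be an integer, $\ell>0$ and $T=m\ell$. Regard a word $w\in\{-1,1\}^m$ as a function on $[0,\infty)$, equal to $w_i$ on $[(i-1)\ell,i\ell)$ and to $w_m$ on $[T,\infty)$. Put
$$
\Gamma_w=\frac1T\int_0^Tw(t)h(\tilde X_t)\,dt\in[-1,1].
$$

\begin{lem}\label{decode}
Suppose that there are distinct states $r_w$, $w\in\{-1,1\}^m$, such that $\P(\Gamma_w\ge1/2\,|\,X_0=r_w)\ge q>0$ for all $w$. Then for $\sigma\ge12\sqrt\ell$
$$
\G^\sigma\ge\frac{T}{20\,\sigma\sqrt\ell}+\log q .
$$
If $q\ge3/4$, the same holds without the term $\log q$.
\end{lem}

\begin{proof}
Let $\hat w_i$ be the sign of $Y_{-(i-1)\ell}-Y_{-i\ell}$ and estimate $X_0$ by $r_{\hat w}$. Given $X$, these signs are independent. The MAP filter does at least as well as this estimate, so
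$$
\exp(\G^\sigma)\ge\sum_w\P(\hat w=w|X_0=r_w)=2^{-m}\sum_w\E\Big(\prod_{i=1}^m2\Phi(y_i)\,\Big|\,X_0=r_w\Big).
$$
Here $\Phi$ is the standard normal distribution function and
$$
y_i=\frac{w_i}{\sigma\sqrt\ell}\int_{(i-1)\ell}^{i\ell}h(\tilde X_t)\,dt .
$$
For a standard normal $\xi$, Jensen's inequality gives
$$
2\Phi(y)e^{y^2/2}=\E e^{y|\xi|}\ge e^{y\sqrt{2/\pi}},\qquad y\in\Real .
$$
With $\kappa=T/(\sigma\sqrt\ell)$ we have $\sum_iy_i=\kappa\Gamma_w$ and $\sum_iy_i^2\le T/\sigma^2\le\kappa/12$. Hence
$$
\prod_{i=1}^m2\Phi(y_i)\ge\exp\Big(\kappa\big(\sqrt{2/\pi}\,\Gamma_w-1/24\big)\Big).
$$
Restriction to the event $\{\Gamma_w\ge1/2\}$ proves the first claim. If $q\ge3/4$, the conditional mean of $\Gamma_w$ is at least $1/8$. The second claim then follows from Jensen's inequality, since $\sqrt{2/\pi}/8-1/24>1/20$.
\end{proof}

In our models the chain started at $r_w$ reads the word $w$ by an imprecise clock $\chi_t\ge0$, that is, $h(\tilde X_t)=w(\chi_t)$ for $t\le T$. In this situation
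\begin{equation}\label{sync}
\sup_{t\le T}|\chi_t-t|\le\ell/8\quad\Longrightarrow\quad\Gamma_w\ge1/2 .
\end{equation}
Indeed, $w(\chi_t)=w(t)$ unless $t$ lies within $\ell/8$ of one of the points $\ell,2\ell,\dots,(m-1)\ell$, and such $t$ fill at most a quarter of $[0,T]$.

The reversible clock is the distance $K_t$ from the starting point for the walk on the infinite $3$-regular tree, with unit rate along each edge.

\begin{lem}\label{tube}
There are constants $\ell_0,C_0\ge1$ such that for $\ell\ge\ell_0$ and $T>0$
$$
\P\Big(\sup_{t\le T}|K_t-t|\le\ell/8\Big)\ge\max\Big\{1-\frac{C_0T}{\ell^2},\ e^{-C_0(1+T/\ell^2)}\Big\}.
$$
\end{lem}

\begin{proof}
Let $S_t$ be the walk on $\mathbb Z$, started at zero, which steps up at rate $2$ and down at rate $1$. We obtain $K$ by copying the steps of $S$, except that a downward step made when $K=0$ is turned into an upward one. The difference $K-S$ changes only at such steps, and right after each of them it equals $1-S$. Hence
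$$
0\le K_t-S_t\le1+\max_{s\le t}(-S_s).
$$
Put $R_t=S_t-t$ and $z=\ell/24$, and assume $z\ge1$. If $|R|\le z$ on $[0,T]$, then $|K_t-t|\le2z+1\le\ell/8$ on $[0,T]$. The process $R$ is a centered L\'evy process with variance $3t$, so the first bound follows from Kolmogorov's inequality.

By the invariance principle, for large $z$ each of the two events
$$
\Big\{\sup_{t\le z^2}|R_t|\le z/2,\ \ \pm R_{z^2}\ge0\Big\}
$$
has probability at least $c$. Cover $[0,T]$ by $\lceil T/z^2\rceil$ consecutive blocks of length $z^2$. On each block require the increments of $R$ to satisfy one of these events, with the sign opposite to that of $R$ at the start of the block. Then $|R|\le z/2$ at the ends of the blocks and $|R|\le z$ in between. This happens with probability at least $c^{\lceil T/z^2\rceil}$, which gives the second bound.
\end{proof}

\subsection{The extremal chains}
Let $\beta=3/4$ in the reversible cases and $\beta=1$ otherwise.

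\begin{lem}\label{models}
There are constants $n_0\ge p_0\ge1$ and $c_1\in(0,1)$ with the following property. If $n:=\lfloor\log_4d\rfloor\ge n_0$, then among the admissible chains on $d$ states with uniform $\mu$ and the functions $|h|\le1$:
\begin{enumerate}
\item[(a)] there is a model with $\trel\le12$ and $\tmix\le6n$, such that $\G^\sigma\ge cn^\beta/\sigma$ for all $\sigma\ge n^\beta$;
\item[(b)] for each $p\in[p_0,n]$ there is a model with $\trel\le12$ and $\tmix\le6p$, such that $\G^\sigma\ge n/p$ for $\sigma=c_1p^\beta$.
\end{enumerate}
\end{lem}

\begin{proof}
By a {\em tree} we mean a ball of radius $n$ in the $3$-regular tree, rooted at its center. It has fewer than $3\cdot2^n$ vertices. We place at most $2^{n/2}n^3$ disjoint trees in $\s$, which is possible for large $n$ since $d\ge4^n$. Let $\B$ consist of all the leaves and all the unused states. Given $p$, superpose three kinds of symmetric transitions:
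\begin{itemize}
\item at rate $1$ along each edge of each tree;
\item at rate $1/|\B|$ between any two states of $\B$;
\item at rate $1/(4pd)$ between any two states of $\s$.
\end{itemize}
The transitions of the last kind {\em refresh} the chain to the uniform distribution at rate $1/(4p)$. Hence $\tmix\le4p\log4\le6p$.

To bound $\trel$, let $g$ have zero sum over $\B$, which is no restriction, and let $\|\cdot\|$ be the Euclidean norm. Define $(Ag)_j$ as the average of $g$ over the children of $j$ if $j\notin\B$, and as zero if $j\in\B$. Every state outside $\B$ has at least two children, so $\|Ag\|^2\le\|g\|^2/2$. Moreover,
\begin{align*}
\|g-Ag\|^2&\le\sum_{\text{edges }\{i,j\}}(g_i-g_j)^2+\sum_{j\in\B}g_j^2\\
&=\sum_{\text{edges }\{i,j\}}(g_i-g_j)^2+\frac1{|\B|}\sum_{\{i,j\}\subset\B}(g_i-g_j)^2\le d\,\D(g).
\end{align*}
Therefore $\Var_\mu(g)\le\|g\|^2/d\le(1-2^{-1/2})^{-2}\D(g)\le12\,\D(g)$.

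In what follows $1\le\ell\le n/2$ and $m=\lfloor n/(2\ell)\rfloor$, so that $n/4\le T\le n/2$. The probability of no refreshment up to time $T$ is at least $e^{-n/(8p)}$, and the refreshments are independent of the other transitions.

\smallskip
{\em Reversible chains.} Take one tree for each word $w\in\{-1,1\}^m$ and let $r_w$ be its root. Put $h=w(k)$ on the vertices of depth $k$ in this tree, and $h=0$ on the unused states. Started at $r_w$, the depth of the chain evolves as $K$ until a refreshment occurs or a leaf is reached. On the event of Lemma \ref{tube} no leaf is reached by time $T$, because $T+\ell/8<n$. Thus for $\ell\ge\ell_0$, by \eqref{sync} with $\chi=K$, Lemma \ref{decode} applies with
$$
q=e^{-n/(8p)}\max\big\{1-C_0T/\ell^2,\ e^{-C_0(1+T/\ell^2)}\big\}.
$$

For (a) take $p=n$ and $\ell=2\sqrt{C_0n}$. For large $n$ we have $\ell_0\le\ell\le n/2$ and $12\sqrt\ell\le n^{3/4}$. Also $q\ge\frac78e^{-1/8}>\frac34$, and hence
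$$
\G^\sigma\ge\frac{n}{80\,\sigma\sqrt\ell}\ge\frac{c\,n^{3/4}}\sigma,\qquad\sigma\ge n^{3/4}.
$$

For (b) take $\ell=\sqrt p$. Since $p\le n$, we have $\log q\ge-C_1n/p$ with an absolute constant $C_1\ge1$. Put $c_1=1/(80(C_1+1))$ and $\sigma=c_1p^{3/4}$. If $p_0$ is large enough, then $\ell\ge\ell_0$ and $\sigma\ge12\sqrt\ell$. Since $\sigma\sqrt\ell=c_1p$,
\begin{equation}\label{balance}
\G^\sigma\ge\frac{n}{80c_1p}-\frac{C_1n}p=\frac np .
\end{equation}

{\em Arbitrary chains.} Take $\ell=1$ and one tree for each pair $(w,\theta)$, where $w\in\{-1,1\}^m$ and $\theta\in\{0,\dots,n^3-1\}$. Add to the reversed chain the transitions at rate $n^2$ from each vertex of the tree $(w,\theta)$ to the same vertex of the tree $(w,\theta+1\bmod n^3)$. They preserve the uniform distribution and can only increase $\D$, so the bounds for $\tmix$ and $\trel$ remain valid. Put $h=w(\theta/n^2)$ on the tree $(w,\theta)$ and $h=0$ on the unused states. Let $r_w$ be the root of the tree $(w,0)$.

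Start the chain at $r_w$. Until a refreshment occurs or a leaf is reached, its depth evolves as $K$, and its index $\theta$ as an independent Poisson process $\theta_t$ of rate $n^2$, taken modulo $n^3$. By Lemma \ref{tube} with $n$ in place of $\ell$, the process $K$ reaches $n$ by time $T$ with probability at most $C_0/n$. By Kolmogorov's inequality,
$$
\P\Big(\sup_{t\le T}|\theta_t/n^2-t|>1/8\Big)\le32/n,
$$
and outside this event $\theta_T<n^3$. By \eqref{sync} with $\chi_t=\theta_t/n^2$, Lemma \ref{decode} applies for large $n$ with $q=\frac78e^{-n/(8p)}$.

For $p=n$ we have $q>3/4$, so $\G^\sigma\ge n/(80\sigma)$ for $\sigma\ge12$, which gives (a). For $p\in[p_0,n]$ we have $\log q\ge-C_1n/p$. The choice $\sigma=c_1p$, which is at least $12$ for large $p_0$, again gives \eqref{balance}.
\end{proof}

\subsection{Proof of the lower bounds in Theorems \ref{thm1} and \ref{thm3}}\label{seclow}
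The gain does not increase with $\sigma$, since independent noise can be added to the observations. Fix $d$, and let $G(\eps)$ be the supremum of $\G^\sigma$, at $\sigma=\sqrt\tau/\eps$, over all admissible chains on $d$ states with uniform $\mu$ and all $|h|\le1$. Then $G$ is nondecreasing, and $G(\eps)\ge\G^\sigma$ for any such model with $\sqrt\tau/\sigma\le\eps$. It suffices to show that $G(\eps)\ge c\Psi_\alpha(\eps,N)$.

Assume first that $n\ge n_0$, and note that $N\asymp n$. We have $\beta-\alpha=0$ if $\tau=\trel$ and $\beta-\alpha=1/2$ if $\tau=\tmix$. Hence the models of Lemma \ref{models} satisfy
\begin{equation}\label{tau}
\sqrt\tau\le4p^{\beta-\alpha},
\end{equation}
with $p=n$ in part (a). Part (a) with $\sigma=4n^{\beta-\alpha}/\eps$ gives
$$
G(\eps)\ge c\,\eps n^\alpha,\qquad 0<\eps\le n^{-\alpha}.
$$
Part (b) gives $G(C_2p^{-\alpha})\ge n/p$ with $C_2=4/c_1$, and therefore
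$$
G(\eps)\ge c\,\eps^{1/\alpha}n,\qquad C_2n^{-\alpha}\le\eps\le C_2p_0^{-\alpha}.
$$
On both ranges the right hand side is at least $c\Psi_\alpha(\eps,N)$. Between the two ranges, and also to the right of the second one, $\Psi_\alpha(\cdot,N)$ grows by a bounded factor only. The bound thus extends to all $\eps>0$ by monotonicity of $G$.

If $n<n_0$, then $N$ is bounded. Let all the transition rates equal $1/d$, so that $\tau\le2$. Let $h$ take the values $1$ and $-1$ at two states and vanish elsewhere. The chain stays put for time $1/4$ with probability at least $e^{-1/4}>3/4$. Lemma \ref{decode} with $m=1$ and $\ell=1/4$ gives $\G^\sigma\ge1/(40\sigma)$ for $\sigma\ge6$. Hence $G(\eps)\ge c\min\{\eps,1\}\ge c\Psi_\alpha(\eps,N)$, which completes the proof of \eqref{low}.

For a fixed model with uniform $\mu$, \eqref{approx} shows that $\sigma\G^\sigma\to d\,\E\max_jZ_j$ as $\sigma\to\infty$. The model of Lemma \ref{models}(a) does not depend on $\sigma$, so by \eqref{tau} it satisfies
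$$
d\,\E\max_jZ_j\ge cn^\beta\ge c\sqrt\tau\,N^\alpha .
$$
For $n<n_0$ the model of the preceding paragraph has $d\,\E\max_jZ_j\ge1/40$. This proves the second claim of Theorem \ref{thm3}. \qed

\subsection{Proof of the claim in Example \ref{ex}}\label{secex}
The upper bound is \eqref{up} with $\alpha=3/4$. For the lower bound put $n=\lfloor c_\gamma\log d\rfloor$, with $c_\gamma>0$ so small that, for large $d$, the girth exceeds $2n+1$ and $d\ge3\cdot4^n2^{n/2}$. Every ball of radius $n$ is then a tree. A ball of radius $2n$ has fewer than $3\cdot4^n$ vertices, so for any $m\le n/2$ a greedy choice yields $2^m$ disjoint balls of radius $n$.

Define $h$ on these balls as in the reversible part of Lemma \ref{models}, and let $h=0$ elsewhere. The lower bounds for $q$ used only the motion inside one tree before a leaf is reached, and now there are no refreshments. Hence the bounds for $\G^\sigma$ in (a) and (b) hold for the walk on the graph. They give
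$$
\sup_h\G^\sigma\ge cn^{3/4}\sigma^{-1}\quad\text{for }\sigma\ge n^{3/4},
$$
$$
\sup_h\G^\sigma\ge cn\sigma^{-4/3}\quad\text{for }c_1p_0^{3/4}\le\sigma\le c_1n^{3/4}.
$$
Monotonicity in $\sigma$ covers the remaining values, as in Section \ref{seclow}. \qed

\begin{rem}\label{discrete}
In discrete time, with $Y_k=h(X_k)+\sigma\xi_k$ and independent standard normal $\xi_k$, a reversible chain can use the steps themselves as a clock. Take $2^n$ rooted trees of depth $n$, indexed by $w\in\{-1,1\}^n$, in which every inner vertex has $D=8n$ children. Let the chain cross each edge with probability $1/(D+1)$. With the remaining probability a root stays put, and a leaf jumps to a leaf chosen uniformly from all the trees.

The transition matrix is symmetric and differs from a matrix of rank one by at most $(2\sqrt D+1)/(D+1)$ in the spectral norm. So all its nontrivial eigenvalues tend to zero as $n\to\infty$. From a root the chain makes $n$ steps straight down with probability at least $7/8$. Put $h=w_{k+1}$ at depth $k<n$ of the tree $w$, and $h=0$ on the leaves. The proof of Lemma \ref{decode}, with $\ell=1$ and sums in place of integrals, gives
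$$
\G^\sigma\ge\frac n{20\sigma}\ge\frac{c\log d}{\sigma\log\log d},\qquad\sigma\ge12 .
$$
Thus in discrete time no bound of the form \eqref{up} with $\alpha<1$ holds for all reversible chains in terms of the relaxation time.
\end{rem}

\end{document}
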